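# Regression Methods with Fresh Trajectories: The Steady-State Conjecture and a Square-Root Law for the Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsitsiklis and Van Roy conjectured that least-squares value iteration for American options, run with $m$ new trajectories per iteration, has a steady state that approaches the projected fixed point as $m$ grows. We disprove this. For a Black–Scholes put and three bounded smooth features whose span contains the true continuation value, the price estimate diverges almost surely for every $m\ge2$. For discount factors $\alpha<1$, the conjecture holds if the pseudoinverse of the sample Gram matrix has a logarithmic moment, and no lower power of the logarithm suffices. We then determine how large $m$ must be. With bounded payoffs, leverage at most $\mu$, and a cutoff on small eigenvalues, order $\mu/\sqrt{1-\alpha}$ trajectories suffice, up to an additive logarithmic term. With at least $1/(1-\alpha)$ dates, this order is necessary in the worst case, even if every sample Gram matrix is well conditioned relative to its mean. For backward recursion with independent samples at each of $N$ dates, the corresponding mean-square threshold is $\mu\sqrt N$. Finally, for $\alpha<1$, pooling the Gram matrices of consecutive batches yields a steady state for every $m$, with the conjectured limit, under second moments alone.**

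## I. Introduction

Regression methods price an American option by repeatedly fitting a linear combination of features to simulated continuation values [10], [15]. Each fit supplies the targets for the next, so errors can compound. Tsitsiklis and Van Roy [15] showed that errors may grow exponentially with the horizon under an arbitrary sampling distribution, but not under the risk-neutral distribution of the state. That guarantee concerns exact projections. Their result on sampling fixes the horizon and lets the sample size tend to infinity.

Their paper closes with a question about the opposite order of limits. If every iteration uses a new batch of $m$ trajectories, the parameters form a Markov process. The authors state that this process reaches a steady state, and conjecture that the steady state converges in probability to the exact fixed point as $m\to\infty$ [15, Sec. VI]. The underlying question is whether the right sampling distribution still gives stability when each regression sees finitely many samples.

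We settle the conjecture and answer this question quantitatively. There are two obstacles. The first is an occasional, nearly singular regression. It refutes the conjecture even for a vanilla put, and is removed by a logarithmic moment condition.

The second is the small bias of least squares, which is present in well-conditioned problems too. Let $\mu$ bound the leverage of one trajectory, and let $h=1/(1-\alpha)$. A sampled regression has relative error of order $\sqrt{\mu/m}$. Asking this to be below $1-\alpha$ would require $m$ of order $\mu h^2$. We show that, with an eigenvalue cutoff and up to an additive logarithmic term, the worst-case threshold is $\mu\sqrt h$. The part of the target discarded by the projection pays for the variance, and the bias then costs only $(\mu/m)^2$ per iteration. Examples show that this last cost cannot be avoided. In particular, risk-neutral sampling does not by itself prevent exponential error growth.

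Earlier sampling analyses address different questions. Clément, Lamberton, and Protter [3] prove limit theorems for a fixed horizon, and Egloff [7] gives finite-sample bounds whose constants grow exponentially with it. Glasserman and Yu [8] use independent paths at each date to study growing bases. They use exact Gram matrices, which removes the bias studied here. Mostovyi [11] studies ill-conditioning at early dates. The closest work is that of Munos and Szepesvári [12], who treat finitely many iterations with fresh samples, for bounded function classes, in terms of the inherent Bellman error. Perdomo *et al.* [13] relate fitted iteration on a fixed data set to stability of the exact iteration. We know of no earlier resolution of the conjecture or determination of the threshold.

Several of our tools are standard. Backward composition of random maps is surveyed in [6], and the role of logarithmic moments is familiar from perpetuities [9]. We combine a leverage bound with a matrix Chernoff inequality as in [4]. That least squares is biased under random design is well known [5]. Putting future design points into the Gram matrix is an idea from online regression [1], [16].

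Section II defines the algorithms, and Section III resolves the conjecture. Section IV gives examples in which bias accumulates, and Section V proves the matching upper bounds. Section VI treats pooling, and Section VII concludes.

## II. Value Iteration with Fresh Trajectories

### A. The Exact Iteration

Let $x_0,\dots,x_N$ be a Markov process with $x_0$ fixed, let $g$ be the payoff, and let $\alpha\in(0,1)$ be the discount factor. The continuation values are
$$Q^*_n(x)=\alpha E[J_{n+1}(x_{n+1})\mid x_n=x],$$
where $J_N=g$ and $J_n=\max(g,Q_n^*)$. They are approximated by $r'\phi(x,n)$, with a single vector $r\in\Re^K$ serving all dates.

We write $|\cdot|$ for Euclidean and operator norms, and $\|y\|=(E|y|^2)^{1/2}$ for a random vector $y$. A trajectory determines an $N\times K$ matrix $Z$ with rows $\phi(x_n,n)'/\sqrt N$, $n=0,\dots,N-1$. It also determines a map $Y:\Re^N\to\Re^N$ by
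$$Y(q)_n=\alpha\max\{g(x_{n+1})/\sqrt N,\ q_{n+1}\},\qquad q_N:=-\infty .$$
On every trajectory,
$$|Y(q)-Y(\bar q)|\le\alpha|q-\bar q|. \tag{1}$$

The following assumption is in force throughout.

*Assumption 1:* Each $g(x_n)$ and $\phi(x_n,n)$ is square integrable, and $G=E[Z'Z]$ is positive definite.

Put $|r|_G=(r'Gr)^{1/2}=\|Zr\|$, which is the norm used in [15, Sec. VI]. Let $\Pi$ be the orthogonal projection of random vectors onto $\{Zr:r\in\Re^K\}$. The exact iteration applies
$$T(r)=G^{-1}E[Z'Y(Zr)],$$
so that $ZT(r)=\Pi Y(Zr)$. By (1), $T$ is a contraction in $|\cdot|_G$. We denote its fixed point by $r^*$.

This is the iteration $Q:=\Pi HQ$ of [15]. Displays (6) and (7) there omit the discount factor and the shift of the time index, and we follow the operator definition.

### B. The Sample-Based Iteration

A *batch* consists of $m$ independent trajectories. Let $\mathbf Z$ stack the matrices $Z^i/\sqrt m$, and let $\mathbf Y$ map a stack of vectors $q^i/\sqrt m$ to the stack of the $Y^i(q^i)/\sqrt m$. Then $\mathbf Y$ also satisfies (1). With $\hat G=\mathbf Z'\mathbf Z$, the algorithm is
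$$\hat r_k=\hat T_k(\hat r_{k-1}),\qquad \hat T_k(r)=\hat G_k^\dagger\mathbf Z_k'\mathbf Y_k(\mathbf Z_kr), \tag{2}$$
where the batches are independent and $\dagger$ denotes the pseudoinverse.

We say that an iteration has a *steady state* $r_\infty$ if it converges in distribution to $r_\infty$ from every initial vector. The maps in (2) are continuous, so the law of $r_\infty$ is then the only invariant distribution. The conjecture is that a steady state exists and that $r_\infty\to r^*$ in probability as $m\to\infty$.

### C. Backward Recursion

We also study algorithm (3)–(4) of [15], with states drawn from the risk-neutral distribution. Each date $n$ has its own parameter vector and at most $K$ features, with positive definite Gram matrix $G_n$. For this algorithm we absorb discounting into the payoff and take $\alpha=1$.

For $n=N-1,\dots,0$, draw $m$ new copies of $(x_n,x_{n+1})$. Obtain $\hat r_n$ by regressing
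$$\max\{g(x_{n+1}),\ \hat r_{n+1}'\phi(x_{n+1},n+1)\}$$
on $\phi(x_n,n)$. At $n=N-1$ the target is $g(x_N)$. We write $r_n$ for the parameters obtained with exact projections, and put
$$\epsilon_n=\min_r\|r'\phi(x_n,n)-Q_n^*(x_n)\|,\qquad \mathcal E^2=\sum_{n<N}\epsilon_n^2 .$$
By [15, Th. 1], the exact recursion has error at most $\mathcal E$ at every date.

## III. Resolution of the Conjecture

### A. A Put with No Steady State

Take a Black–Scholes model with $x_0=1$, so that the increments of $\log x_n$ are independent, identically distributed, nondegenerate normal variables. Let $g(x)=(1-x)^+$ and $N=3$. Fix $\beta>1$, and put
$$\psi(x)=\exp(-g(x)^{-\beta})\quad(x<1),\qquad \psi(x)=0\quad(x\ge1).$$
The features are
$$\phi_1(x,n)=Q_n^*(x)1_{\{n\le1\}},\quad \phi_2(x,n)=Q_2^*(x)1_{\{n=2\}},\quad \phi_3(x,n)=\psi(x)1_{\{n=2\}}.$$
They take values in $[0,1]$, are smooth in $x>0$, and satisfy Assumption 1. There is no approximation error, and $r^*=(1,1,0)$.

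*Theorem 1:* In this example, for every $m\ge2$ and every initial vector, the price estimate $\hat r_k'\phi(x_0,0)$ of (2) tends to infinity almost surely, faster than any exponential in $k$. Hence there is no invariant distribution. The same holds if $\phi_2$ is deleted, if singular batches are solved by any other least-squares solution, or if they are discarded and redrawn.

*Proof:* Let $u_k=\hat r_k(1)$. The price estimate is $u_kQ_0^*(x_0)$. Since $\phi_1$ is supported on dates 0 and 1, and the other features on date 2, $u_k$ comes from a scalar regression. Its denominator is at most $2m$ and all terms of its numerator are nonnegative. Keeping a single term from the first trajectory of batch $k$ gives $u_k\ge0$ and
$$u_k\ge A_ku_{k-1},\qquad A_k=\frac{\alpha}{2m}Q_0^*(x_0)Q_1^*(x_1^1), \tag{3}$$
$$u_k\ge\frac{\alpha}{2m}Q_1^*(x_1^1)\,\hat r_{k-1}'\phi(x_2^1,2). \tag{4}$$

We have
$$Q_1^*(x)\ge\tfrac\alpha2P(x_2\le\tfrac12\mid x_1=x)\ge c\,e^{-C(\log x)^2}$$
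for some positive constants $c,C$. Thus $0<A_k\le1$ and $E|\log A_k|<\infty$. By the strong law, $\sum_{i\le k}|\log A_i|=O(k)$ almost surely.

For $t\ge2^\beta$, let $E_j(t)$ be the event that all of the following occur.

1) In batch $j$, the first trajectory has $1-t^{-1/\beta}<x_2<1$ and $x_3\le1/2$.
2) In batch $j$, every other trajectory has $x_2,x_3>1$.
3) In batch $j+1$, the first trajectory has $x_1,x_2\le1/2$ and the second has $x_2>1$.

Then $P(E_j(t))\ge c_1t^{-1/\beta}$, where $c_1>0$ may depend on $m$ but not on $t$. On this event both batches are nonsingular. The date-2 targets of batch $j$ are fitted exactly by
$$\hat r_j(2)=0,\qquad \hat r_j(3)=\alpha g(x_3^1)/\psi(x_2^1)\ge\alpha e^t/2.$$
Both $Q_1^*$ and $\psi$ are bounded away from zero on $(0,1/2]$, so (4) gives $u_{j+1}\ge c_2e^t$ with $c_2>0$.

Take $t=k^{(1+\beta)/2}$. The events $E_j(t)$ with odd $j<k$ are independent. For large $k$, the probability that none occurs is at most $\exp(-c_1k^{(\beta-1)/(2\beta)}/3)$, which is summable. By the Borel–Cantelli lemma and (3), almost surely
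$$\log u_k\ge k^{(1+\beta)/2}-O(k)$$
for all large $k$.

The argument is unchanged without $\phi_2$, and it does not depend on how singular batches are solved. Conditioning each batch on being nonsingular can only increase $P(E_j(t))$, and keeps $E|\log A_k|$ finite. **Q.E.D.**

The harmful batches have probability exponentially small in $m$, so divergence may take very long to appear. Section IV exhibits an instability that does not rely on rare batches.

### B. A Logarithmic Moment Suffices

*Theorem 2:* Let $\alpha<1$. Suppose that, for some $l\ge K$, the sum $S$ of $l$ independent copies of $Z'Z$ satisfies
$$E\log^+|S^\dagger|<\infty. \tag{5}$$
Then (2) has a steady state for all large $m$, and $r_\infty\to r^*$ in probability. For each $p\in(0,1)$, the conclusion can fail if (5) is replaced by $E(\log^+|S^\dagger|)^p<\infty$.

*Proof:* Put
$$U=|G^{1/2}\hat G^\dagger G^{1/2}|,\qquad V=|G^{-1/2}\hat GG^{-1/2}|.$$
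By (1), $L=\alpha\max(1,\sqrt{UV})$ is a Lipschitz constant of $\hat T$ in $|\cdot|_G$. The law of large numbers in $L^1$ gives $E\log^+V\to0$. We first show that $E\log^+U\to0$.

Let $B$ be the event that $\hat G\succeq G/2$ fails. Off $B$ we have $U\le2$, and $U\to1$ in probability. It therefore suffices to bound the expectation on $B$.

For a set $I$ of $l$ trajectories of the batch, let $S_I$ be the sum of their matrices $Z'Z$. Since $l\ge K$, some $S_I$ has the same range as $\hat G$. For that $I$, the relation $m\hat G\succeq S_I$ gives $|\hat G^\dagger|\le m|S_I^\dagger|$.

For every $I$, the event $B$ implies that the sum of $Z'Z$ over the other $m-l$ trajectories does not dominate $mG/2$. This last event is independent of $S_I$ and has probability at most $Ce^{-cm}$. To see this, choose $R$ with $E[Z'Z;|Z|\le R]\succeq0.9G$ and apply Hoeffding's inequality to each entry of the truncated matrices. Summing over $I$,
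$$E[\log^+U;B]\le\binom ml\left(\log^+(m|G|)+E\log^+|S^\dagger|\right)Ce^{-cm}\to0.$$

Next let $D=|\hat T(r^*)-r^*|_G$. It tends to zero in probability, and
$$\log(1+D)\le\tfrac12\log^+U+|\mathbf Y(\mathbf Zr^*)|+|r^*|_G.$$
The first term on the right tends to zero in $L^1$, and the rest is bounded in $L^2$. Hence the nonnegative variable $W=\log(L/\alpha)+\log(1+D)$ satisfies $EW\to0$.

Consider $R_k=\hat T_1\circ\cdots\circ\hat T_k(r^*)$, with $R_0=r^*$. We have
$$|R_k-R_{k-1}|_G\le L_1\cdots L_{k-1}D_k\le\alpha^{k-1}\left(e^{W_1+\cdots+W_k}-1\right). \tag{6}$$
Once $EW<\log(1/\alpha)$, the strong law shows that $R_k$ converges almost surely to a limit $r_\infty$, and that $L_1\cdots L_k\to0$. Replacing $r^*$ by any other initial vector thus gives the same limit. The reversed composition has the same law as $\hat r_k$, so $r_\infty$ is a steady state.

Fix $0<\gamma<\log(1/\alpha)$. By the maximal inequality for sample means, $W_1+\cdots+W_k\le\gamma k$ for all $k$, except on an event of probability at most $EW/\gamma$. Off that event, (6) gives
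$$|r_\infty-r^*|_G\le\sum_{k\ge1}\alpha^{k-1}(e^{\gamma k}-1).$$
Letting $m\to\infty$ and then $\gamma\to0$ proves convergence in probability.

For the last assertion, use Theorem 1 without $\phi_2$ and with $1<\beta<1/p$. Then $S$ is diagonal, and
$$\log^+|S^\dagger|\le C+2\sum_{i\le l}g(x_2^i)^{-\beta}1_{\{x_2^i<1\}}.$$
This has a finite $p$th moment, because $x_2$ has a bounded density. **Q.E.D.**

Condition (5) holds on every finite state space. It also holds for piecewise polynomial features with finitely many pieces, provided that $(x_1,\dots,x_N)$ has a bounded density and a finite mean.

Indeed, if $S$ has rank $j\ge1$, the Cauchy–Binet formula gives $|S^\dagger|\le|S|^{j-1}/M^2$ for some nonzero $j\times j$ minor $M$ of the stacked feature matrix. This minor is the value of one of finitely many nonzero polynomials in the sampled states. For each such polynomial $f$, the set $\{|f|\le t\}$ occupies a fraction at most $Ct^c$ of any centered cube of side at least one [2]. Taking the side to be a small negative power of $t$ shows that $P(|f|\le t)$ decays as a power of $t$, which gives (5).

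## IV. The Accumulation of Bias

We say that the *leverage* is at most $\mu$ if $Z'Z\preceq\mu G$ almost surely. For backward recursion, the condition is $\phi\phi'\preceq\mu G_n$ at each date. The examples in this section have finite state spaces and leverage of order $K$.

### A. The Fixed-Point Iteration

*Theorem 3:* Let $K\ge3$, let $N$ be a multiple of $4(K-1)$, and suppose that $\tau=\min(N,h)\ge10^4$. There is a finite-state problem with $g\equiv1$ and $K$ features such that
$$G/2\preceq Z'Z\preceq(K/2)G$$
on every trajectory, and such that the features approximate $Q^*$ uniformly within $9/\sqrt\tau$. For every $m\le(K-2)\sqrt\tau/100$ and every initial vector, iteration (2) satisfies
$$\liminf_{k\to\infty}\frac1k\log\big(\hat r_k'\phi(x_0,0)\big)\ge\frac9\tau\qquad\text{almost surely.}$$

*Proof:* Write $J=K-1$ and $N=4JM$, and let $e_0,\dots,e_J$ be the unit vectors of $\Re^K$. Put
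$$v_0=100/\sqrt\tau,\qquad\eta=v_0/24,\qquad w=(1-\eta)/(1+\eta).$$
At date 1 the process draws a uniform label $\ell\in\{1,\dots,J\}$, which it keeps. The feature vector is as follows.

| | $n$ even | $n$ odd |
|---|---|---|
| $n<N/2$ | $e_0$ | $e_1,\dots,e_J$ in cyclic order |
| $n\ge N/2$ | $we_0$ | $e_\ell$ |

The matrix $NZ'Z$ is diagonal. Its entry at index 0 is $JM(1+w^2)$, and its entry at $j\ge1$ is $M(1+J1_{\{\ell=j\}})$, whose mean is $2M$. This gives the matrix bounds. Also $Q^*\equiv\alpha$, and $r=(\alpha,\dots,\alpha)$ has uniform error at most $1-w\le9/\sqrt\tau$.

All targets are positive, so all coordinates are positive after one iteration. In a batch, let $V_j$ be $J$ times the fraction of trajectories with label $j$. Bounding each maximum below by its second argument, we get, for $r\ge0$,
$$\hat T(r)(0)\ge\alpha\frac{1+w}{1+w^2}\sum_{j=1}^Jp_jr(j),\qquad p_j=\frac{1+wV_j}{J(1+w)},$$
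$$\hat T(r)(j)\ge\alpha c_j\frac{1+wV_j}{1+V_j}\,r(0).$$
The factors $c_j$ account for the last date of each half. We may take $c_j=1-1/(JM)$ for $j<J$, and multiply this by $1-(1-w)/M$ for $j=J$. Thus $J^{-1}\sum_j\log c_j\ge-12/N$.

We now use the identities
$$\frac{1+wV}{1+V}=\frac{1+w}2\left(1+\eta\frac{1-V}{1+V}\right),\qquad\frac{(1+w)^2}{2(1+w^2)}=\frac1{1+\eta^2}.$$
They give $\hat r_{k+2}(0)\ge F_k\hat r_k(0)$ for $k\ge1$, where
$$F_k=\frac{\alpha^2}{1+\eta^2}\sum_jp_jc_j\left(1+\eta\frac{1-V_j}{1+V_j}\right).$$
Here the $V_j$ come from batch $k+1$ and the $p_j$ from batch $k+2$. The $p_j$ sum to one and have mean $1/J$. Concavity of the logarithm, independence of the batches, and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ yield
$$E\log F_k\ge\eta E\frac{1-V_1}{1+V_1}-2\eta^2-\frac{12}N-\frac4h. \tag{7}$$

The scaled binomial variable $V_1$ has mean 1, variance $v=(K-2)/m\ge v_0$, and third central moment at most $v^2$. By the Cauchy–Schwarz inequality,
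$$E\frac{1-V_1}{1+V_1}=\frac12E\frac{(1-V_1)^2}{1+V_1}\ge\frac{v^2}{2E[(1-V_1)^2(1+V_1)]}\ge\frac v{2(2+v)}\ge\frac{v_0}6.$$
So (7) is at least $v_0^2/288-16/\tau\ge18/\tau$. Apply the strong law separately along even and odd $k$, and note that $\hat r_k(0)$ is the price estimate. **Q.E.D.**

Each sampled map in this example is a contraction in the norm of its own batch. Reusing any one batch would therefore give convergence. It is the change of batch that causes divergence.

### B. Backward Recursion

*Theorem 4:* Let $K\ge8$, let $N$ be even, and let $0<\delta\le10^{-4}$. There is a finite-state problem with $0\le g\le1$, price $3/4$, leverage at most $2K$, and $\epsilon_n\le\delta$ for all $n$, with the following property. Whenever
$$2\log(1/\delta)\le m/K\le1/(200\delta),$$
the expected price estimate of backward recursion is at least
$$\frac12\left(1+\frac{\delta K}{40m}\right)^{N/2-1}.$$

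*Proof:* At date 1, draw a uniform label in $\{1,\dots,K\}$ and an independent uniform $z\in\{1/2,1\}$. Both are kept thereafter. The payoff is 0 at date 0 and $z$ later, so $Q_n^*=z$ for $n\ge1$.

At odd dates there is one feature for each label, equal to $z$ on that label and zero elsewhere. At even dates $n\ge2$ the only feature is $\tilde z=\min(z,1-\delta)$. At date 0 it is the constant 1. The claims about the price, the leverage, and $\epsilon_n$ follow directly. All fitted coefficients are nonnegative. Let $\rho_n$ be the expected value of a coefficient at date $n$, which by symmetry does not depend on the label.

In a sample of $\nu\ge1$ states, let $f$ be the fraction with $z=1$. Define
$$\theta(f)=\frac{4f}{1+3f}=\frac45+\frac{16}{25}\Big(f-\frac12\Big)-\frac{48}{25}\frac{(f-1/2)^2}{1+3f}.$$
Since $f$ has mean $1/2$ and variance $1/(4\nu)$,
$$\frac3{25\nu}\le\frac45-E\theta(f)\le\frac{12}{25\nu}. \tag{8}$$

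Put $t=K/m$. At an odd date $n<N-1$, a label observed $\nu\ge1$ times receives a coefficient of at least
$$\hat r_{n+1}\frac{\sum z\tilde z}{\sum z^2}=\hat r_{n+1}(1-\delta\theta(f)),$$
where the sums and $f$ refer to that label. We have $P(\nu=0)\le e^{-m/K}\le\delta^2$. The Cauchy–Schwarz inequality gives $E[1/\nu;\nu\ge1]\ge(1-\delta^2)^2t$. Hence, by (8) and independence across dates,
$$\rho_n\ge(1-0.8\delta+0.1\delta t-\delta^2)\rho_{n+1}.$$

At an even date $n\ge2$, all $m$ samples enter one regression, and $\sum z\tilde z/\sum\tilde z^2\ge1+\delta\theta(f)-\delta^2$. Using (8) with $\nu=m$, and $K\ge8$,
$$\rho_n\ge(1+0.8\delta-0.06\delta t-\delta^2)\rho_{n+1}.$$

The product of the two factors is at least $1+0.04\delta t-3\delta^2$, which is at least $1+\delta t/40$ because $\delta\le t/200$. Finally, $\rho_{N-1}\ge1-\delta^2$ and $\rho_0\ge\frac34\rho_1$. **Q.E.D.**

Two choices of $\delta$ are of interest. For any fixed $m\ge50K$, the choice $\delta=K/(200m)$ makes the expected error grow exponentially in $N$. For large $N$, the choice $\delta=N^{-1/2}$ gives $\mathcal E\le1$, while the expected estimate is at least
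$$\tfrac12\exp\big(K\sqrt N/(100m)\big)$$
throughout the range $K\log N\le m\le K\sqrt N/200$.

## V. The Square-Root Law

We now show that these examples identify the correct order of $m$. To exclude the behavior in Theorem 1, we use a *cutoff* $\lambda$ with $0<\lambda\le\lambda_{\min}(G)/2$. Eigenvalues of $\hat G$ below $\lambda$ are treated as zero when forming the pseudoinverse. Put $\Lambda=\lambda_{\max}(G)/\lambda$. Only $\log\Lambda$ enters the results.

Such a cutoff has no effect in Theorem 3. It has none in Theorem 4 if $\lambda\le1/(4m)$.

*Lemma 1:* Let $Z$ be any random matrix with $K$ columns such that $G=E[Z'Z]\succ0$ and $Z'Z\preceq\mu G$. Let $y,y^*$ be square-integrable targets, and write $\Pi y^*=Zb^*$ and $\sigma=\|y^*-Zb^*\|$. Let $\hat b$ be the least-squares coefficient, with cutoff, computed from $m$ independent copies of $(Z,y)$. If $\tau\ge1$ and
$$m\ge\mu\max\{6\sqrt\tau,\ 48\log(K\Lambda),\ 1000\}, \tag{9}$$
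then, with $s=\mu/m$,
$$E|\hat b-b^*|_G^2\le\left(1+\frac1\tau\right)\|y-y^*\|^2+(8s+18\tau s^2)\sigma^2+5s^2\|y^*\|^2.$$

*Proof:* We use two properties of the fit. It is ordinary least squares when $\hat G\succeq G/2$, and it always satisfies $|\hat b|_G^2\le\Lambda m^{-1}\sum_i|y^i|^2$. Both are preserved by a change of basis, so we may assume that $G=I$.

Let $B$ be the event that $\hat G\succeq I/2$ fails. It is contained in the event $B'$ that $\sum_{i\ge2}Z^{i\prime}Z^i\succeq mI/2$ fails.

The matrix Chernoff inequality [14] concerns a sum of $n$ independent $K\times K$ matrices, each with mean $I$ and lying between $0$ and $\mu I$. For $0<\theta<1$, its least eigenvalue is at most $(1-\theta)n$ with probability at most $Ke^{-\theta^2n/(2\mu)}$. Taking $n=m-1$ and $\theta=1/3$, and using (9), we get
$$P(B')\le Ke^{-1/(24s)}\le s^2/\Lambda.$$
By symmetry of the samples and independence of $B'$ from $y^1$, we have $E[|\hat b|^2;B]\le s^2\|y\|^2$. Since $\Lambda\ge2$ and $|b^*|\le\|y^*\|$,
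$$E[|\hat b-b^*|^2;B]\le4s^2\|y-y^*\|^2+5s^2\|y^*\|^2. \tag{10}$$

Now write $\Pi y=Zb$, and put
$$u=b-b^*,\qquad e=y-Zb,\qquad\xi=\frac1m\sum_iZ^{i\prime}e^i,\qquad\Delta=\hat G-I.$$
Both $\xi$ and $\Delta u$ are averages of independent centered vectors. The leverage bound gives
$$E|\xi|^2\le s\|e\|^2,\qquad E|\Delta u|^2\le s|u|^2.$$
Off $B$, we have $\hat b-b^*=u+\hat G^{-1}\xi$, $|\hat G^{-1}|\le2$, and
$$u'\hat G^{-1}\xi=u'\xi-(\Delta u)'\hat G^{-1}\xi.$$
Since $E\xi=0$, the Cauchy–Schwarz inequality gives
$$\big|E[u'\hat G^{-1}\xi;B^c]\big|\le\big(\sqrt{sP(B)}+2s\big)|u|\|e\|\le3s|u|\|e\|.$$
Therefore
$$E[|\hat b-b^*|^2;B^c]\le|u|^2+6s|u|\|e\|+4s\|e\|^2. \tag{11}$$

Let $a=\|(I-\Pi)(y-y^*)\|$. Then $\|e\|\le a+\sigma$ and $|u|^2+a^2=\|y-y^*\|^2$. Also,
$$6s|u|a\le10s^2|u|^2+0.9a^2,\qquad6s|u|\sigma\le\frac{|u|^2}{2\tau}+18\tau s^2\sigma^2.$$
Use these in (11), together with $\|e\|^2\le2a^2+2\sigma^2$ and $0.9+8s\le1$, and add (10). The coefficient of $\|y-y^*\|^2$ is then at most $1+14s^2+1/(2\tau)$, which is at most $1+1/\tau$ by (9). The remaining terms are as stated. **Q.E.D.**

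Let $q^*$ be the random vector with entries $Q_n^*(x_n)/\sqrt N$. The best approximation error available to the features is $\epsilon=\|q^*-\Pi q^*\|$.

*Theorem 5:* Suppose that $\alpha<1$, that $0\le g\le1$, that the leverage is at most $\mu$, and that (9) holds with $\tau=h$. Then iteration (2), with cutoff, has a steady state. With $s=\mu/m$,
$$E|\hat r_k-r^*|_G^2\le\alpha^k|\hat r_0-r^*|_G^2+160(s+hs^2)\left(1+\frac hN+h\epsilon^2\right).$$
The steady state satisfies the same bound without the first term.

*Proof:* Note that $\alpha^2(1+1/h)\le\alpha$. The fit is linear in its targets. Lemma 1, with $y^*=0$ and $y=Y(Zr)-Y(Z\bar r)$, thus gives
$$E|\hat T(r)-\hat T(\bar r)|_G^2\le\alpha|r-\bar r|_G^2.$$
With $y^*=Y(Zr^*)$ and $y=Y(Zr)$, it gives
$$E|\hat T(r)-r^*|_G^2\le\alpha|r-r^*|_G^2+(8s+18hs^2)\sigma^2+5s^2\|y^*\|^2. \tag{12}$$
So the transition kernel is a contraction of the complete space of laws with finite second moment, under the quadratic Wasserstein distance. Its fixed point is a steady state. It remains to bound $\sigma$ and $\|y^*\|$.

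Write $y^*=q^*+\zeta+v$, where $\zeta=Y(q^*)-q^*$ and $v=Y(Zr^*)-Y(q^*)$. Since $E[\zeta_n\mid x_n]=0$, we have $\Pi\zeta=0$ and $Zr^*=\Pi q^*+\Pi v$. By (1),
$$\|v\|^2\le\alpha^2\|Zr^*-q^*\|^2=\alpha^2(\|\Pi v\|^2+\epsilon^2).$$
Hence $\|v-\Pi v\|\le\epsilon$ and $\|v\|^2\le h\epsilon^2$. It follows that
$$\sigma\le2\epsilon+\|\zeta\|,\qquad\|y^*\|\le1+\sqrt h\,\epsilon.$$

Along a trajectory, $0\le Q_n^*\le J_n\le1$, so $J_n^2-(Q_n^*)^2\le2(J_n-Q_n^*)$. Telescoping twice,
$$N\|\zeta\|^2=\sum_{n<N}E[\alpha^2J_{n+1}^2-(Q_n^*)^2]\le1+2\sum_{n<N}E[J_n-\alpha J_{n+1}]\le3+2N(1-\alpha). \tag{13}$$
Thus $h\sigma^2\le8h\epsilon^2+6h/N+4$. Iterating (12) multiplies its constant terms by at most $h$, and the stated bound follows. **Q.E.D.**

*Theorem 6:* Consider backward recursion with $0\le g\le1$, leverage at most $\mu$, and a cutoff at each date. Let $\Lambda$ be the largest of the corresponding ratios, and suppose that (9) holds with $\tau=N$. Then, with $s=\mu/m$, for every $n$,
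$$E|\hat r_n-r_n|_{G_n}^2\le420(s+Ns^2)(1+\mathcal E^2).$$

*Proof:* Let $\Pi_n$ be the projection at date $n$, let $y_n^*$ be the target of the exact recursion, and put $\sigma_n=\|y_n^*-\Pi_ny_n^*\|$. Apply Lemma 1 conditionally on $\hat r_{n+1}$, with $Z$ a single row. The two targets differ in norm by at most $|\hat r_{n+1}-r_{n+1}|_{G_{n+1}}$, and they agree at the last date. Since $(1+1/N)^N<2.72$,
$$E|\hat r_n-r_n|_{G_n}^2\le2.72\sum_{j<N}\left[(8s+18Ns^2)\sigma_j^2+5s^2\|y_j^*\|^2\right]. \tag{14}$$

Write $y_n^*=Q_n^*+\zeta_n+v_n$, where $\zeta_n=J_{n+1}(x_{n+1})-Q_n^*(x_n)$. Let $\tilde e_n$ be the error of the exact recursion, with $\tilde e_N=0$. As in the previous proof,
$$\|v_n\|\le\tilde e_{n+1},\qquad\tilde e_n^2=\|\Pi_nv_n\|^2+\epsilon_n^2.$$
Therefore $\|v_n-\Pi_nv_n\|^2\le\tilde e_{n+1}^2-\tilde e_n^2+\epsilon_n^2$, and these terms sum to at most $\mathcal E^2$. The calculation (13), with $\alpha=1$, gives $\sum_n\|\zeta_n\|^2\le3$. Consequently
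$$\sum_n\sigma_n^2\le(2\mathcal E+\sqrt3)^2\le8\mathcal E^2+6,\qquad\|y_n^*\|\le1+\mathcal E.$$
Substitute these bounds in (14). **Q.E.D.**

Suppose that $\mathcal E=O(1)$, as is needed for the bound of [15] to be informative. Under the assumptions of Theorem 6, a root-mean-square sampling error $\delta\le1$ is then achieved with
$$m=O\left(\frac\mu{\delta^2}+\frac{\mu\sqrt N}\delta+\mu\log(K\Lambda)\right)$$
samples per date. The usual Monte Carlo term is independent of the horizon. By Theorem 4, the factor $\sqrt N$ in the second term cannot be reduced in general.

## VI. Pooling Consecutive Batches

Both instabilities arise because a function fitted on one batch is evaluated on another. They disappear if the next batch is simulated in advance and included in the Gram matrix:
$$\hat r_k=2(\hat G_k+\hat G_{k+1})^\dagger\mathbf Z_k'\mathbf Y_k(\mathbf Z_k\hat r_{k-1}). \tag{15}$$
This still takes one new batch per iteration. It needs no cutoff and no leverage bound.

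*Theorem 7:* Under Assumption 1, with $\alpha<1$, iteration (15) has a steady state for every $m\ge1$, and $r_\infty\to r^*$ in probability as $m\to\infty$. Two runs that use the same batches satisfy, for every realization,
$$|\mathbf Z_{k+1}(\hat r_k-\tilde r_k)|\le\alpha^k|\mathbf Z_1(\hat r_0-\tilde r_0)|.$$

*Proof:* Put $C_k=2(\hat G_k+\hat G_{k+1})^\dagger\mathbf Z_k'$ and $M_k=\mathbf Z_{k+1}C_k$. The fitted values $q_k=\mathbf Z_{k+1}\hat r_k$ obey
$$q_k=M_k\mathbf Y_k(q_{k-1}). \tag{16}$$
Let $P$ be the orthogonal projector onto the column space of the matrix that stacks $\mathbf Z_k$ above $\mathbf Z_{k+1}$. Then $M_k$ is the lower left block of the orthogonal matrix $2P-I$, so $|M_k|\le1$. With (1), this proves the contraction.

Index the batches by all integers, and put
$$\eta_k=M_k\mathbf Y_k(\mathbf Z_kr^*)-\mathbf Z_{k+1}r^*.$$
This sequence is stationary, and $\|\eta_k\|\le\|Y(Zr^*)\|+|r^*|_G$ for every $m$. Runs of (15) started from $r^*$ at times $-j-1$ and $-j$ have fitted values that differ at time $k$ by at most $\alpha^{k+j}|\eta_{-j}|$. As $j\to\infty$, these values therefore converge almost surely to a stationary solution $\bar q_k$ of (16), with
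$$E|\bar q_k-\mathbf Z_{k+1}r^*|\le hE|\eta_0|. \tag{17}$$

Let $\bar r_k=C_k\mathbf Y_k(\bar q_{k-1})$. For any initial vector,
$$|\hat r_k-\bar r_k|\le|C_k|\,\alpha^k|q_0-\bar q_0|.$$
The law of $C_k$ does not depend on $k$, so the right side tends to zero in probability. Thus $\bar r_0$ is a steady state.

As $m\to\infty$, the law of large numbers shows that $|C_0|$ and $|\mathbf Z_1|$ are bounded in probability, and that $C_0\mathbf Y_0(\mathbf Z_0r^*)\to r^*$ in probability. Hence $|\eta_0|\to0$ in probability, and also in $L^1$, since it is bounded in $L^2$. By (1) and (17), $\bar r_0-C_0\mathbf Y_0(\mathbf Z_0r^*)\to0$ in probability. **Q.E.D.**

## VII. Conclusion

The steady-state conjecture of [15] fails under second moments alone and holds under the logarithmic condition (5). Even for well-conditioned problems, the worst-case sample size per regression must grow as the square root of the horizon. With bounded payoffs, bounded leverage, and an eigenvalue cutoff, that growth suffices.

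The lower bounds of Section IV use constructed finite-state problems, and particular diffusion models may need fewer samples. Theorem 7 gives stability and consistency of the pooled iteration, but we do not claim that it attains the error bound of Theorem 5.

## References

[1] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, pp. 211–246, 2001.

[2] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[3] E. Clément, D. Lamberton, and P. Protter, "An analysis of a least squares regression method for American option pricing," *Finance Stoch.*, vol. 6, pp. 449–471, 2002.

[4] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

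[5] M. Dereziński, M. K. Warmuth, and D. Hsu, "Unbiased estimators for random design regression," *J. Mach. Learn. Res.*, vol. 23, 2022.

[6] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Rev.*, vol. 41, pp. 45–76, 1999.

[7] D. Egloff, "Monte Carlo algorithms for optimal stopping and statistical learning," *Ann. Appl. Probab.*, vol. 15, pp. 1396–1432, 2005.

[8] P. Glasserman and B. Yu, "Number of paths versus number of basis functions in American option pricing," *Ann. Appl. Probab.*, vol. 14, pp. 2090–2119, 2004.

[9] C. M. Goldie and R. A. Maller, "Stability of perpetuities," *Ann. Probab.*, vol. 28, pp. 1195–1218, 2000.

[10] F. A. Longstaff and E. S. Schwartz, "Valuing American options by simulation: A simple least-squares approach," *Rev. Financial Studies*, vol. 14, pp. 113–147, 2001.

[11] O. Mostovyi, "On the stability the least squares Monte Carlo," arXiv:1102.3218, 2011.

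[12] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, pp. 815–857, 2008.

[13] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade, "A complete characterization of linear estimators for offline policy evaluation," arXiv:2203.04236, 2022.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[15] J. N. Tsitsiklis and B. Van Roy, "Regression methods for pricing complex American-style options," *IEEE Trans. Neural Networks*, vol. 12, no. 4, pp. 694–703, 2001.

[16] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, pp. 213–248, 2001.
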